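# Doubly non-parametric Bayesian hazard regression: the exact rate of the Dirichlet posterior, and its overconfidence with three or more covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** De Blasi & Hjort proved a Bernshteĭn–von Mises theorem for hazard regression with logistic relative risk, and suggested replacing the logistic function by a random distribution function. We analyse this scheme for $p\ge2$ covariates. The baseline has a Beta process prior, and the relative risk is a Dirichlet process distribution function raised by a fixed floor. The covariates have a density on a cube, and the true relative risk is smooth with positive mixed derivatives, as in a Cox model with positive coefficients. The posterior then contracts in $L_2$ at the exact rate $n^{-1/3}(\log n)^{(p+1)/6}$. For $p\ge3$ we find the number of atoms and the size of the error to first order, and show that the standardized error is asymptotically normal across the covariate space. Also for $p\ge3$, the posterior spread is of smaller order than the error. At any fixed level, credible balls about the posterior mean therefore have limiting coverage zero, and pointwise credible intervals cover the truth on a vanishing fraction of the covariate space.

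*Key words:* Bernshteĭn–von Mises theorem, Beta processes, credible sets, Dirichlet processes, discrepancy, hazard regression

## 1. Introduction and summary

Suppose $n$ individuals yield observations $Z_i=(T_i,\delta_i,X_i)$, with $T_i$ a possibly censored lifetime, $\delta_i$ the indicator of death and $X_i$ a vector of $p$ covariates. De Blasi & Hjort (2007) studied cumulative hazards of the form
$$dA_i(t)=r(X_i)\,dA(t),\qquad 0<r\le1,\tag{1}$$
where $r(x)$ may be read as the probability that a shock is fatal. They took $r$ logistic, gave $A$ a Beta process prior (Hjort, 1990), and showed that Bayesian and frequentist statements about the regression coefficients agree in large samples. Kim (2006) has the corresponding result for the Cox model.

De Blasi & Hjort closed by proposing that $r$ be a random distribution function. In the shock interpretation, each shock then carries a vector of thresholds and kills those whose covariates exceed all of them. We ask how fast this posterior learns and whether its uncertainty statements remain valid, taking the Dirichlet process (Ferguson, 1973) as the random distribution function.

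The answers come from the theory of irregularities of distribution. The Dirichlet prior charges an amount of order $K\log K$, on the log scale, for the use of $K$ atoms. By Roth (1954, 1980), the best squared error attainable with $K$ atoms is of order $(\log K)^{p-1}/K^2$. Balancing $n$ times this error against the charge suggests the rate $n^{-1/3}(\log n)^{(p+1)/6}$. We prove that this rate is exact, under the smoothness and positivity conditions of section 2.

For $p\ge3$ much more can be said. A posterior draw is an asymptotically optimal cubature rule, constant included. Such rules are too scarce to follow the noise in the data, and this makes the posterior collapse to a point on the scale of its own error. Credible sets fail, and multiplying their size by a constant does not repair them. This happens even when the data follow an ordinary Cox model.

The closest earlier work is as follows. Gelfand & Mallick (1995) used random monotone functions in hazard regression. Ghosal & van der Vaart (2007) obtained the upper bound $(\log n/n)^{1/3}$ for a Dirichlet link in binary regression with one covariate. Salomond (2014) has similar bounds for monotone densities, where Martin (2019) observed undercoverage of Dirichlet mixtures in simulations. Fang et al. (2021) fitted multivariate distribution functions by least squares in Gaussian regression, with the uniform error bound $n^{-1/3}(\log n)^{(2p-1)/6}$. Wang & Ghosal (2023) found limiting coverages in multivariate isotonic regression, for posteriors that are monotonized after sampling. Failures of coverage under Gaussian priors are described by Freedman (1999) and Knapik et al. (2011). We know of no earlier exact rate, error law or coverage theorem for a Dirichlet process used as a regression function of several variables.

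Section 2 states the results, and section 3 removes the Beta process. Section 4 collects the facts about point masses that we need. The rate is derived in section 5, and section 6 treats $p\ge3$. Some remarks follow in section 7, and the longer proofs for section 4 are in the appendix.

## 2. The model and the main results

### 2.1. The prior

Let $D=[0,1]^p$ with $p\ge2$, let $\|\cdot\|$ be the norm of $L_2(D)$, and write $L=\log n$. Follow-up ends at time $\tau$. In (1), $A$ is a Beta process with parameters $(c(\cdot),A_0)$. On $[0,\tau]$, $c(\cdot)$ is bounded away from zero and infinity and $A_0$ has a positive continuous derivative.

Independently, $G$ is the distribution function of a Dirichlet process with parameter $aG_0$, where $G_0$ has a positive continuous density on $\mathbb R^p$. For a fixed floor $b\in(0,1)$, put
$$r=b+(1-b)G,\qquad \rho=r\Big/\int_Dr .$$
Constant factors can be moved between $r$ and $A$, so inference concerns $\rho$, which takes values in $[b,1/b]$. The prior is denoted by $\Pi$.

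In the stick-breaking representation of $G$ (Sethuraman, 1994), let $N$ be the number of atoms drawn before the remaining mass falls below $n^{-2}$. Under the prior, $N-1$ is Poisson with mean $2aL$, and the locations are drawn independently from $G_0$, independently of $N$.

### 2.2. The true model

Write $\partial_u=\prod_{l\in u}\partial/\partial x_l$ for $u\subset\{1,\dots,p\}$. The following conditions are in force throughout.

**(A)** The $Z_i$ are i.i.d., and $X$ has a density $q$ on $D$. Given $X=x$, the lifetime has cumulative hazard $\rho_{\rm tr}(x)A_{\rm tr}(t)$ and is independent of the censoring time. Here $A_{\rm tr}$ is continuous and $0<A_{\rm tr}(\tau)<\infty$. The function $y(t,x)=q(x)\Pr(T\ge t\mid x)$ is bounded away from zero and infinity on $[0,\tau]\times D$, and
$$I(x)=\rho_{\rm tr}(x)^{-1}\int_0^\tau y(t,x)\,dA_{\rm tr}(t)$$
is continuous.

**(B)** The function $\rho_{\rm tr}$ is infinitely differentiable near $D$, has integral one over $D$, and has $\partial_u\rho_{\rm tr}>0$ on $D$ for every $u$. Also $\rho_{\rm tr}(0,\dots,0)>b\,\rho_{\rm tr}(1,\dots,1)$.

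For small $b$, condition (B) holds for Cox models with positive coefficients and for products of increasing logistic functions of the single covariates. We write $g=\partial_1\cdots\partial_p\rho_{\rm tr}$.

### 2.3. Results

**Theorem 1 (exact rate)**
*Let $p\ge2$ and $\varepsilon_n=n^{-1/3}L^{(p+1)/6}$. There are constants $0<c<C$ with*
$$\Pi\{c\varepsilon_n\le\|\rho-\rho_{\rm tr}\|\le C\varepsilon_n\mid\text{data}\}\to_p1 .$$

The next result involves a constant $e_p\in(0,\infty)$, depending only on $p$ and defined in lemma 4. Put
$$\kappa_n(x)=\frac{2e_p}3\Big\{\frac{nI(x)g(x)^2(L/3)^{p-2}}{2p}\Big\}^{1/3},\qquad \sigma_n(x)^2=\frac{pL\,\kappa_n(x)}{3nI(x)} ,$$
so that $\sigma_n\asymp\varepsilon_n$. Let $\xi_\rho=(\rho-\rho_{\rm tr})/\sigma_n$. With $\Phi$ the standard normal distribution function, let
$$d_n(\rho)=\big|\,\|\xi_\rho\|-1\big|+\sup_z\big|\mathrm{Leb}\{x\in D:\xi_\rho(x)\le z\}-\Phi(z)\big| .$$

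**Theorem 2 (number of atoms and law of the error)**
*Let $p\ge3$. For every $\zeta>0$,*
$$\Pi\Big\{\Big|N\Big/\int_D\kappa_n-1\Big|+d_n(\rho)>\zeta\ \Big|\ \text{data}\Big\}\to_p0 .$$

Let $\hat\rho(x)$ and ${\rm sd}(x)$ be the posterior mean and standard deviation of $\rho(x)$.

**Theorem 3 (overconfidence)**
*Let $p\ge3$. Then $E\|{\rm sd}\|^2=o(\varepsilon_n^2)$ and $d_n(\hat\rho)\to_p0$. For every fixed $M$,*
$$\Pr\{\|\hat\rho-\rho_{\rm tr}\|\le M\|{\rm sd}\|\}\to0,\qquad\int_D\Pr\{|\hat\rho(x)-\rho_{\rm tr}(x)|\le M\,{\rm sd}(x)\}\,dx\to0 .$$

By Chebyshev's inequality, the last two statements apply to credible balls about $\hat\rho$ and to equal-tailed credible intervals, of any fixed level and inflated by any constant.

## 3. From the Beta process to an i.i.d. likelihood

Below, $c$ and $C$ are positive constants that may change from line to line. Let $P$ be the law of $Z$ and $P_n$ the empirical measure. Let $\mathcal A_n$ be the event that
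$$|P_nB-PB|\le C\{(PB\cdot L/n)^{1/2}+L/n\}$$
for all rectangles $B$ in $(T,\delta,X)$-space. For large $C$ it has probability $1-O(n^{-2})$, by the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, theorem 5.1).

Put $S_n(t,\rho)=P_n[1\{T\ge t\}\rho(X)]$ and $Q_n(t)=P_n\{T\le t,\delta=1\}$, with expectations $S$ and $Q$. Each $\rho$ is a mixture of orthant indicators with total weight at most $1/b$. On $\mathcal A_n$, therefore, $S_n-S$ and $Q_n-Q$ are uniformly $O((L/n)^{1/2})$. Let
$$H_n(\rho)=\sum_i\delta_i\log\{\rho(X_i)/S_n(T_i,\rho)\}$$
be the log-partial likelihood, and let $\Pi^{\rm pl}\propto e^{H_n}\Pi$.

**Lemma 1**
*On $\mathcal A_n$, the posterior has a density with respect to $\Pi^{\rm pl}$ that is bounded away from zero and infinity, uniformly for large $n$.*

*Proof.* Theorem 2 of De Blasi & Hjort (2007) involves the regression function only through $r_i=r(X_i)$. Up to a factor free of $r$, it gives the integrated likelihood
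$$e^{-\Psi}\prod_{i:\delta_i=1}r_i\int_0^1\prod_{j\ne i:\,T_j\ge T_i}(1-r_js)\,(1-s)^{c(T_i)-1}ds,$$
$$\Psi=\int_0^\tau\!\!\int_0^1\Big\{1-\prod_{j:\,T_j\ge t}(1-r_js)\Big\}s^{-1}(1-s)^{c(t)-1}c(t)\,ds\,dA_0(t).$$
On $\mathcal A_n$ the number $Y$ at risk is always at least $cn$. As $r$ varies, the product in $\Psi$ varies by at most $(1-bs)^Y-(1-s)^Y\le Ys(1-bs)^{Y-1}$. Hence $\Psi$ varies by $O(1)$.

In the $i$th integral, let $R$ be the sum of the $r_j$ appearing there. The range $s>1/2$ contributes an exponentially small amount. For $s\le1/2$ the product lies between $e^{-R(s+s^2)}$ and $e^{-Rs}$, and the last factor is $1+O(s)$. The integral is thus $\{1+O(1/n)\}/(R+r_i)$. Multiplying over $i$ proves the claim. ∎

Associate with $\rho$ the hazard $\lambda_\rho(t,x)\,dA_{\rm tr}(t)$, where
$$\lambda_\rho(t,x)=\rho(x)\{1+\beta_\rho(t)\},\qquad1+\beta_\rho(t)=S(t,\rho_{\rm tr})/S(t,\rho).$$
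Let $P_\rho$ be the resulting law of $Z$, with censoring and covariates unchanged. Then
$$\ell_\rho=\log\frac{dP_\rho}{dP}=\delta\log\frac{\lambda_\rho(T,X)}{\rho_{\rm tr}(X)}-\int_0^T\{\lambda_\rho(t,X)-\rho_{\rm tr}(X)\}\,dA_{\rm tr}(t)$$
is uniformly bounded. With $\phi(u)=u-\log(1+u)$,
$$-P\ell_\rho=\iint y\,\rho_{\rm tr}\,\phi(\lambda_\rho/\rho_{\rm tr}-1)\,dx\,dA_{\rm tr}.\tag{2}$$
Differentiation shows that $1+\beta_\rho$ minimizes (2) among all time factors.

**Lemma 2**
*(i) We have $-P\ell_\rho\asymp\|\rho-\rho_{\rm tr}\|^2$ and ${\rm Var}(\ell_\rho-\ell_{\rho'})\asymp\|\rho-\rho'\|^2$. Also $|\ell_\rho-\ell_{\rho'}|\le C\{|\rho-\rho'|(X)+\int|\rho-\rho'|\}$.*

*(ii) On $\mathcal A_n$, $H_n(\rho)=nP_n\ell_\rho+O(n^{1/4}L)$.*

*(iii) Let $H_n'$ be computed with $Z_1'$ in place of $Z_1$. If both samples are in $\mathcal A_n$, then $H_n(\rho)-H_n'(\rho)=\ell_\rho(Z_1)-\ell_\rho(Z_1')+O((L/n)^{1/2})$.*

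*Parts (ii) and (iii) hold uniformly in $\rho$, up to terms free of $\rho$.*

*Proof.* (i) The pointwise bound is immediate and gives the upper bound on the variance. Since $\int(\lambda_\rho-\lambda_{\rho'})\,dx=\beta_\rho-\beta_{\rho'}$, we have $\|\lambda_\rho(t,\cdot)-\lambda_{\rho'}(t,\cdot)\|\asymp\|\rho-\rho'\|$ for each $t$. Put $U=\ell_\rho-\ell_{\rho'}$. As in (2), $-P_{\rho'}U\asymp\|\rho-\rho'\|^2$. Finally, $-P_{\rho'}U=\log P_{\rho'}\exp(U-P_{\rho'}U)\le C\,{\rm Var}\,U$, by boundedness.

(ii) Put $u=S_n/S-1$, which has bounded variation in $t$. The difference to be bounded is
$$-n\int\log(1+u)\,dQ_n+n\int u\,dQ=-n\int u\,d(Q_n-Q)+O(L).$$
Cut $[0,\tau]$ into $\lceil\sqrt n\rceil$ intervals of equal $Q$-mass. On their subintervals $Q_n-Q$ is $O(L^{1/2}n^{-3/4})$. Each interval contributes at most this amount times the sum of $\sup|u|$ and the variation of $u$ there. Adding up gives the claim.

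(iii) In the first individual's own term, $S_n$ may be replaced by $S$. That individual's effect on the other terms is $-\rho(X_1)\int_0^{T_1}dQ_n/S$, within the stated error. As $1/S$ is monotone and bounded, $Q_n$ may be replaced by $Q$. The same applies to $Z_1'$. ∎

From now on, $K=2^m$ is a power of two within a factor two of $n^{1/3}L^{(p-2)/3}$, and
$$\varepsilon=(\log K)^{(p-1)/2}/K\asymp\varepsilon_n,\qquad\Gamma_n=pK\log K\asymp n\varepsilon^2 .$$

**Lemma 3**
*Fix $C_0$, and consider only those $\rho$ with $N\le C_0K$. Each of the following holds with probability $1-O(n^{-2})$.*

*(i) $|(P_n-P)\ell_\rho|\le C(\varepsilon\|\rho-\rho_{\rm tr}\|+\varepsilon^2)$ for all $\rho$.*

*(ii) $\sup_\Theta|(P_n-P)\ell_\rho|\le\zeta\varepsilon^2$, if $\Theta$ is a non-random set within $C_0\varepsilon$ of $\rho_{\rm tr}$ that can be covered by $e^{\eta\Gamma_n}$ balls of radius $\eta\varepsilon$. Here $\zeta>0$ is arbitrary and $\eta>0$ is small enough, given $\zeta$ and $C_0$.*

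*Proof.* Discard atoms that do not affect $D$, and project the others onto $D$. Rounding locations and weights to multiples of $n^{-2}$ sorts the functions into $e^{C\Gamma_n}$ classes. On $\mathcal A_n$, a slab of width $n^{-2}$ contains $O(L)$ covariate vectors. By lemma 2(i), $P_n\ell_\rho$ and $P\ell_\rho$ then vary by $O(L/n)$ within a class, so one representative per class suffices. Bernshteĭn's inequality gives (i).

For (ii), take the representatives in $\Theta$ and choose one of them as centre in each ball. Bernshteĭn's inequality handles the centres. The difference between $\ell_\rho$ and its value at the centre is bounded and has variance at most $C\eta^2\varepsilon^2$. For any fixed $t>0$, its deviation exceeds $\zeta\varepsilon^2/3$ with probability at most $2\exp\{(-t\zeta/3+C_t\eta^2)n\varepsilon^2\}$. Take $t$ large, and then $\eta$ small. ∎

## 4. Approximation by point masses

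In this section $g$ may be any positive continuous function on $D$, except where $\rho_{\rm tr}$ is mentioned.

A dyadic box $R$ has *shape* $j=(j_1,\dots,j_p)$ if its sides are $2^{-j_l}$, and we put $|j|=\sum j_l$. A *cell* is a dyadic cube of side $1/K$. Let $h_R$ be the product of the Haar functions of the sides of $R$, each $-1$ on the lower half and $+1$ on the upper. Let $\Lambda_R$ be the product of the tent functions of height one on these sides.

Let $\mu$ be a non-negative measure on $D$ consisting of $\#\mu$ atoms, and put $\nu=\mu-g\,dx$. Project the distribution function of $\nu$ onto the closed span of the $h_R$, which consists of the functions integrating to zero in each variable. The result is
$$F_\mu=2^{-p}\sum_R\nu(\Lambda_R)h_R,\qquad\|F_\mu\|^2=4^{-p}\sum_R|R|\,\nu(\Lambda_R)^2 .\tag{3}$$
For $g=1$, $\|F_\mu\|$ is the extreme $L_2$ discrepancy; see Hinrichs et al. (2021).

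Suppose $\#\mu\le M$ with $M\ge2$, and take the shapes with $2M\le2^{|j|}<4M$. At least half the boxes of each such shape are empty, so (3) gives Roth's (1954) bound
$$\|F_\mu\|\ge c(\log M)^{(p-1)/2}/M .\tag{4}$$
Conversely, in every dimension $d$ there are $M$ points whose empirical distribution function is within $C(\log M)^{(d-1)/2}/M$ of the uniform one in $L_2$ (Roth, 1980). For $g=1$ define
$$\mathcal E(\theta)=\inf_\mu\{\theta^3\|F_\mu\|^2+\#\mu\},\qquad e(\theta)=\frac{\mathcal E(\theta)}{\theta(\log\theta)^{(p-1)/3}} .$$
By the two bounds, $e(\theta)$ stays between positive constants for large $\theta$.

For a fixed $C_0$, let $\mathcal M=\{\mu:\#\mu\le C_0K,\ \|F_\mu\|\le C_0\varepsilon\}$. We simplify its members using integers $J,s$ and a number $\omega>0$. Put $D_J=[2^{-J},1-2^{-J})^p$ and $m_0=\lceil\sqrt m\rceil$. The *pattern* $\hat\mu$ is obtained by restricting $\mu$ to $D_J$, rounding each weight down to a multiple of $\omega/K$, and moving each atom to the centre of its cell.

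Let $\mathcal R$ consist of the dyadic boxes in $D_J$ whose shapes have $\min_lj_l\ge m_0$ and $m-s\le|j|\le m+\sqrt s$. Let $c_R$ be $(\hat\mu-g\,dx)(\Lambda_R)$ truncated to $[-2^s/K,2^s/K]$, and put
$$f=2^{-p}\sum_{R\in\mathcal R}c_Rh_R .$$
This function depends only on the pattern. It has $\|f\|=O(\varepsilon)$ and $\|f\|_\infty=O(m^{p-1}/K)$. In each variable it integrates to zero over dyadic intervals of length $2^{-m_0}$.

In the next four lemmas, proved in the appendix, $\psi$ is a positive continuous function on $D$ and $m\to\infty$.

**Lemma 4**
*The limit $e_p=\lim_{\theta\to\infty}e(\theta)$ exists. Put $v=e_p\int(\psi g^2)^{1/3}$, and let $\eta>0$. If $J$ and $s$ are large, and $\omega$ is then small, all $\mu\in\mathcal M$ eventually satisfy*
$$\int\psi fF_\mu\ge\int\psi f^2-\eta\varepsilon^2,\tag{5}$$
$$\varepsilon^{-2}\int\psi f^2+\#\hat\mu/K\ge v-\eta .\tag{6}$$

Expanding a square and using (5) and (6) gives
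$$\varepsilon^{-2}\int\psi(F_\mu-f)^2+\frac{\#\mu-\#\hat\mu}K\le\varepsilon^{-2}\int\psi F_\mu^2+\frac{\#\mu}K-v+3\eta .\tag{7}$$

**Lemma 5**
*Let $\eta>0$, and let $\gamma>0$ be small enough. There are atomic measures $\mu\ge0$ on $[-1,2]^p$ whose distribution functions $\rho^*$ are within $O(\varepsilon)$ of $\rho_{\rm tr}$ in $L_2([-2\gamma,1+2\gamma]^p)$, and which eventually satisfy*
$$\varepsilon^{-2}\int_D\psi(\rho^*-\rho_{\rm tr})^2+\#\mu/K\le v+\eta .$$

**Lemma 6**
*Let $p\ge3$. For fixed $C_0$, $J$ and $\omega$, the members of $\mathcal M$ have at most $\exp\{o(K\log K)\}$ different patterns.*

**Lemma 7**
*Let $p\ge3$, and let $\mu$ run through a sequence with $\varepsilon^{-2}\int\psi F_\mu^2+\#\mu/K\le v+o(1)$. Then the two terms tend to $v/3$ and $2v/3$, respectively. Put $\sigma^2=e_p(\psi g^2)^{1/3}/(3\psi)$. Under Lebesgue measure on $D$, $F_\mu/(\varepsilon\sigma)$ tends in law to the standard normal, and its second moment tends to one.*

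We also need to move atoms within their cells.

**Lemma 8**
*Let the distribution function of $\mu\ge0$ be within $O(\varepsilon)$ of $\rho_{\rm tr}$ in $L_2(D')$, and let $0\le\mu_1\le\mu$. Suppose that $D'=D$ and $\mu_1$ is carried by $D_J$, or that $D'=[-2\gamma,1+2\gamma]^p$ and $\mu_1$ is carried by $(-\infty,1+\gamma]^p$. Then redistributing $\mu_1$ within cells changes its distribution function by $o(\varepsilon)$ in $L_2(D)$.*

*Proof.* The change at $x$ is at most $\sum_lw_l(x_l)$, where $w_l(t)=\mu_1\{z:|z_l-t|\le1/K\}$. The sum $\sum_{0\le i<m_0}w_1(t+3i/K)$ is at most the increment of the distribution function of $\mu$ from $(t-2/K,x')$ to $(t+3m_0/K,x')$. This holds for all $x'$ in a fixed neighbourhood of the top corner. Square, average over $x'$, and integrate over $t$. The terms are non-negative, so $m_0\int_0^1w_1^2\le C(\varepsilon^2+m_0^2/K^2)\le C\varepsilon^2$. The other coordinates are treated alike. ∎

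## 5. The rate of contraction

It suffices to prove the theorems along subsequences on which $n\varepsilon^2/\Gamma_n$ converges. We take
$$\psi=I\cdot\lim\frac{n\varepsilon^2}{2\Gamma_n},$$
with $v$ as in lemma 4.

**Lemma 9**
*For every $\eta>0$, with probability $1-O(n^{-2})$,*
$$\int\exp(nP_n\ell_\rho)\,d\Pi\ge\exp\{-(v+\eta)\Gamma_n\}.$$

*Proof.* Take $\mu$ from lemma 5, with $\eta/2$ for $\eta$, and keep its part in $(-\infty,1+\gamma]^p$. By monotonicity, $\rho^*\to\rho_{\rm tr}$ uniformly on $[-\gamma,1+\gamma]^p$. Atoms with all coordinates negative act as constants on $D$. By (B), for small $\gamma$, there is therefore a constant $k_0$ such that $k_0\rho^*=b+(1-b)G^*$ on $D$. Here $G^*$ is the distribution function of a non-negative measure that is dominated by a multiple of $\mu$ and has mass bounded away from one.

Let $B_1,\dots,B_k$ be the cells having $G^*$-mass $w_i\ge K^{-3}$, with centres $z_i$. Then $k\le\#\mu$. Blei et al. (2007) show that the distribution functions on $D$ can be covered by $\exp\{Cu^{-1}\log^{p-1/2}(1/u)\}$ balls of $L_2$-radius $u$. Apply this with $u=m^p/K$ to the functions $\sum_iw_i\xi_i1\{z_i\le\cdot\}$, for $\xi\in[0,1]^k$. Some ball receives a set of $\xi$ of volume at least $e^{-CK}$. Translating that set by one of its points shows that
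$$W=\Big\{\xi\in[-1,1]^k:\Big\|\sum_iw_i\xi_i1\{z_i\le\cdot\}\Big\|\le2m^p/K\Big\}$$
has volume at least $e^{-CK}$.

Let $U$ be the event that $G(B_i)=w_i(1+m^{-p}\xi_i)$ for some $\xi\in W$, and that at most $K^{-2}$ of the other mass has first coordinate below 2. Since $G_0(B_i)\asymp K^{-p}$, the factor of the Dirichlet density belonging to $B_i$ is at least $cK^{-p}/w_i$ on $U$. The two remaining components contribute at least $K^{-C}$. Hence
$$\Pi(U)\ge(cm^{-p}K^{-p})^ke^{-CK}K^{-C}\ge\exp\{-\Gamma_n(\#\mu/K+o(1))\}.$$

On $U$, lemma 8 gives $\|r/k_0-\rho^*\|=o(\varepsilon)$, and $r/k_0\to\rho_{\rm tr}$ uniformly on $D$. By (2) and the minimizing property of $\beta_\rho$,
$$-nP\ell_\rho\le\{\tfrac12+o(1)\}\,n\int I(r/k_0-\rho_{\rm tr})^2=\Gamma_n\Big\{\varepsilon^{-2}\int\psi(\rho^*-\rho_{\rm tr})^2+o(1)\Big\}.$$
Now use Jensen's inequality on $U$. The average of $\ell_\rho$ over $U$ is bounded and has variance $O(\varepsilon^2)$, so Bernshteĭn's inequality completes the proof. ∎

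Call a set *negligible* if, with probability $1-O(n^{-2})$, it has mass at most $e^{-c\Gamma_n}$ under the probability measure proportional to $\exp(nP_n\ell_\rho)\Pi$. By lemmas 1 and 2(ii), the same then holds under $\Pi^{\rm pl}$ and under the actual posterior.

To each $\rho$ we attach a measure $\mu$ on $D$. It consists of those of the first $N$ atoms that affect $D$, projected onto $D$, and an atom at the origin for the floor, all scaled as in $\rho$. Then $\#\mu\le N+1$. Up to $O(n^{-2})$, $F_\mu$ is the projection of $F=\rho-\rho_{\rm tr}$ onto the span of the $h_R$.

*Proof of theorem 1.* The Poisson law of $N$ gives $\Pi(N>C_1K)\le\exp(-\frac12C_1K\log K)$. Likelihood ratios have mean one, so Markov's inequality and lemma 9 make $\{N>C_1K\}$ negligible for large $C_1$.

On its complement, (4) gives $\|F\|\ge c\varepsilon$. Lemmas 2(i) and 3(i) give $P_n\ell_\rho\le-c\|F\|^2+C(\varepsilon\|F\|+\varepsilon^2)$ there. By lemma 9, $\{\|F\|>C_2\varepsilon\}$ is negligible for large $C_2$. ∎

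## 6. Three or more covariates

Let $p\ge3$. By the proof just given, we may restrict attention to those $\rho$ with $N\le C_0K$, $\|F\|\le C_0\varepsilon$ and $\mu\in\mathcal M$, for a fixed $C_0$.

### 6.1. The posterior cannot follow the noise

Lemma 6 restricts the heavy atoms, but it says nothing about light ones, which could still fit the noise. We exclude them by matching the constant of lemma 9 with an upper bound.

**Lemma 10**
*For every $\zeta>0$, the following sets are negligible:*
$$\{|(P_n-P)\ell_\rho|>\zeta\varepsilon^2\},\qquad\{-nP\ell_\rho/\Gamma_n+N/K>v+\zeta\}.$$

*Proof.* Apply lemma 4 with a small $\eta$. For each pattern define the score
$$U_f=\delta f(X)/\rho_{\rm tr}(X)-f(X)A_{\rm tr}(T).$$
It is uniformly $o(1)$, with $PU_f=0$ and $PU_f^2=\int If^2$. By Bernshteĭn's inequality and lemma 6, the event $\mathcal B$ that $nP_nU_f\le\eta\Gamma_n$ for all patterns has probability $1-O(n^{-2})$.

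Let $f$ belong to the pattern of $\rho$. We have $\lambda_\rho-\rho_{\rm tr}=F+\beta_\rho\rho_{\rm tr}+\beta_\rho F$, with $\beta_\rho=O(\varepsilon)$. Since $f$ has mean zero on dyadic cubes of side $2^{-m_0}$, $\int y(t,x)f(x)\,dx=o(\varepsilon)$ for each $t$, uniformly over patterns. Dominated convergence gives
$$\iint y\,(f/\rho_{\rm tr})(\lambda_\rho-\rho_{\rm tr})\,dx\,dA_{\rm tr}=\int IfF+o(\varepsilon^2)=\int IfF_\mu+o(\varepsilon^2).\tag{8}$$
For the second equality, approximate $I$ by a step function on those cubes.

Passing from $P$ to $P_\rho$ multiplies densities by $1+O(|F(X)|+\varepsilon)$. Hence $P_\rho U_f$ equals (8) and $P_\rho U_f^2$ equals $\int If^2$, both up to $O(\|f\|_\infty\varepsilon^2)$. Write $\mathcal V=\varepsilon^{-2}\int\psi f^2$. A second-order expansion and (5) give
$$E\exp\{nP_n(\ell_\rho-U_f)\}=(P_\rho e^{-U_f})^n\le\exp\{-\Gamma_n(\mathcal V-3\eta)\}.\tag{9}$$

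If the pattern occupies $h$ cells, then $h$ of the first $N$ locations fall in those cells. The prior probability of this together with $N=k\le C_0K$ is at most
$$\frac{(2aL)^{k-1}}{(k-1)!}\,\frac{k!}{(k-h)!}\,(CK^{-p})^h\le\exp\Big[-\Gamma_n\Big\{\frac hK+\frac{k-h}{pK}-o(1)\Big\}\Big],\tag{10}$$
using $(k-h)!\ge K^{k-h}e^{-K}$.

Multiply (9) by (10), and sum over $k$ and the $e^{o(\Gamma_n)}$ patterns. Working on $\mathcal B$, Markov's inequality and lemma 9 show that
$$\{\mathcal V+h/K+(N-h)/(pK)>v+6\eta\}$$
is negligible. By (6), so is the complement of
$$\Theta=\{N-\#\hat\mu\le7p\eta K\}.$$

For $\rho\in\Theta$, move one atom in each cell of the pattern to the centre, and round the other locations to multiples of $n^{-2}$. By lemma 8 this changes $\rho$ by $o(\varepsilon)$. The result lies in one of $e^{C\eta\Gamma_n}$ linear spaces of dimension $O(K)$, with $C$ free of $\eta$. Thus $\Theta$ is covered by $e^{C\eta\Gamma_n+O(K)}$ balls of radius $\eta\varepsilon$, and lemma 3(ii) proves the first claim.

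By (10) and lemma 6, $\Pi(\Theta,N=k)\le\exp[-\Gamma_n\{k/K-7p\eta-o(1)\}]$. For small $\eta$, lemma 3(ii) lets us replace $nP_n\ell_\rho$ by $nP\ell_\rho$ on $\Theta$, at a cost of at most $\zeta\Gamma_n/2$. Lemma 9 now gives the second claim. ∎

### 6.2. Proof of theorem 2

Apply lemma 4 with a small $\eta$, and take $\rho$ with $-nP\ell_\rho/\Gamma_n+N/K\le v+\eta$. Put $u=\lambda_\rho/\rho_{\rm tr}-1$ and $u_f=f/\rho_{\rm tr}$. On the relevant compact range,
$$\phi(u)\ge\phi(u_f)+\phi'(u_f)(u-u_f)+c(u-u_f)^2 .$$
Insert this in (2). For each $t$, the function $\lambda_\rho-\rho_{\rm tr}-f=F-f+\beta_\rho\rho$ has integral $\beta_\rho(t)$ over $D$, so its norm is at least $c\|F-f\|$. As $u_f$ is uniformly $o(1)$, (8) and (5) yield
$$-nP\ell_\rho/\Gamma_n\ge\mathcal V-2\eta+c\,\varepsilon^{-2}\|F-f\|^2-o(1).$$
With (6) and $\#\hat\mu\le N$, this gives $\|F-f\|^2\le C\eta\varepsilon^2$ and $\mathcal V+N/K\le v+4\eta$.

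The function $f$ lies in the span of the $h_R$, and $\eta$ is arbitrary. By lemma 10 it follows that, in posterior probability,
$$\|F-F_\mu\|=o(\varepsilon),\qquad\varepsilon^{-2}\int\psi F_\mu^2+N/K\le v+o(1).$$
Lemma 7 applies. It gives the normal limit for $F/(\varepsilon\sigma)$ and, since $\#\mu\le N+1$, also $N/K\to2v/3$. Finally $\log K\sim L/3$, so $2vK/3\sim\int\kappa_n$ and $\varepsilon\sigma/\sigma_n\to1$ uniformly. ∎

### 6.3. Proof of theorem 3

We compare the fit to the noise with the sensitivity of the posterior to one observation. The device is related to the formula for the generalization error of Gibbs measures in Aminian et al. (2021).

Let $Z_1'$ be an independent copy of $Z_1$, and put $\Delta(\rho)=\ell_\rho(Z_1)-\ell_\rho(Z_1')$. Let $\Pi_t\propto\exp\{tH_n+(1-t)H_n'\}\Pi$, and let $\Pi^-$ be the partial likelihood posterior based on $Z_2,\dots,Z_n$.

Suppose both samples are in $\mathcal A_n$. Removing one individual removes a bounded term from the log-partial likelihood and changes every other term by $O(1/n)$. So $d\Pi_t/d\Pi^-$ is bounded away from zero and infinity. By lemma 2(iii),
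$$\Pi_1\Delta-\Pi_0\Delta=\int_0^1{\rm Cov}_{\Pi_t}(\Delta,H_n-H_n')\,dt\ge c\,{\rm Var}_{\Pi^-}\Delta-CL/n .$$

Take expectations; the exceptional event contributes $O(n^{-2})$. By exchangeability the left side has mean
$$2E\int(P_n-P)\ell_\rho\,d\Pi^{\rm pl},$$
which is $o(\varepsilon^2)$ by lemma 10. As $\Pi^-$ is independent of $(Z_1,Z_1')$, lemma 2(i) gives
$$E\,{\rm Var}_{\Pi^-}\Delta=E\iint{\rm Var}(\ell_\rho-\ell_{\rho'})\,d\Pi^-d\Pi^-\ge cE\iint\|\rho-\rho'\|^2\,d\Pi^-d\Pi^- .$$
The last expectation is therefore $o(\varepsilon^2)$. On $\mathcal A_n$ the actual posterior is at most $C\Pi^-$, by lemma 1. Hence $E\|{\rm sd}\|^2=o(\varepsilon^2)$.

A posterior draw is thus within $o_p(\varepsilon)$ of $\hat\rho$, and theorem 2 gives $d_n(\hat\rho)\to_p0$. The statement about norms follows. For any $\zeta>0$, the set where $|\hat\rho-\rho_{\rm tr}|\le M\,{\rm sd}$ has measure at most
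$$\mathrm{Leb}\{|\xi_{\hat\rho}|\le\zeta\}+CM^2\|{\rm sd}\|^2/(\zeta\varepsilon)^2\to_p2\Phi(\zeta)-1 .$$
Let $\zeta\to0$ and use Fubini's theorem. ∎

## 7. Concluding remarks

*Two covariates.* The exact rate holds for $p=2$, but we leave coverage open there. The plane has $2^{mK/2}$ binary nets of $K=2^m$ points (see Bilyk & Feldheim, 2017), so an analogue of lemma 6 is not to be expected.

*Scope of the coverage result.* Theorem 3 concerns coverage averaged over covariate values, and does not exclude exceptional points. It gives no rate for the loss of coverage. It also says nothing about smooth functionals, such as the cumulative baseline hazard, for which a Bernshteĭn–von Mises theorem may still hold.

*Simulation.* We do not know the value of $e_p$. By the proof of theorem 2, an exact posterior sampler for $p\ge3$ would produce asymptotically optimal cubature rules. This suggests that Markov chains moving one atom at a time will find the posterior hard to reach for large $n$. We have not proved such a statement.

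## Appendix: proof of lemmas 4–7

Call a shape *admissible* if $\min_lj_l\ge m_0$. Put $R_j=\prod_l[0,2^{-j_l})$.

**Lemma 11**
*For $\mu\in\mathcal M$ and $0\le k\le m$,*
$$\sum_{|j|=m-k}\int\nu(z+R_j)^2\,dz\le C(k+1)^p\varepsilon^2,\tag{11}$$
*where $z$ ranges over the points for which $z+R_j$, tripled about its centre, lies inside $D$. For large $m$ also*
$$\sum_{|j|=m,\ j\text{ admissible}}\ \sum_{R\subset D_J\text{ of shape }j}\mu(R)^2\le Cm^{p-1}/K,\qquad\mu(D_J)\le C,\tag{12}$$
*with $C$ free of $J$.*

*Proof.* Sandwich the indicator of $z+R_j$ between products $\varphi^\pm$ of trapezoids, with ramps of relative width $2^{-k-1}$. As $\mu\ge0$,
$$|\nu(z+R_j)|\le\max|\nu(\varphi^\pm)|+C/K,\qquad\nu(\varphi^\pm)=(-1)^p\int F_\mu\,\partial_1\cdots\partial_p\varphi^\pm .$$
The derivative of the $l$th trapezoid has Fourier transform at most $C\min(1,2^{-j_l}|\xi|,2^{j_l+k}/|\xi|)$ in modulus. The squares of these bounds sum over $j_l$ to at most $C(k+1)$. Plancherel's theorem gives (11).

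For (12), take $k=p$. A dyadic box of shape $j$ lies in $z+R_{j-(1,\dots,1)}$ for $z$ in a set of volume $1/K$, and these sets are disjoint for different boxes. This gives the first bound. The second follows from the Cauchy–Schwarz inequality, applied to a shape whose inner sum is at most average. ∎

### Proof of lemma 4

We may replace $\psi$ by a step function on the dyadic cubes of side $2^{-m_0}$, at a cost $o(\varepsilon^2)$ in each integral. Write $\psi_R$ for its value on $R$. Then
$$\int\psi f^2=4^{-p}\sum_{\mathcal R}\psi_R|R|c_R^2,\qquad\int\psi fF_\mu=4^{-p}\sum_{\mathcal R}\psi_R|R|c_R\,\nu(\Lambda_R).$$
Truncation gives $c_R(\hat\mu-g\,dx)(\Lambda_R)\ge c_R^2$. The sides of a box in $\mathcal R$ are at least $2^{m_0-\sqrt s}/K$. So for each shape, $\sum_R|(\mu-\hat\mu)(\Lambda_R)|\le C_0\omega+o(1)$. The second sum is therefore at least the first minus $C_s\{\omega+o(1)\}\varepsilon^2$, which proves (5).

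To prove (6) we restrict $\hat\mu$ to boxes of volume $2^s/K$. Let $\sum^*$ denote summation over the dyadic boxes $S\subset D_J$ of shape $i$, averaged over admissible $i$ with $|i|=m-s$. The number of such $i$ is asymptotic to $m^{p-1}/(p-1)!$. Let $o_s$ denote quantities vanishing as $m\to\infty$ and then $s\to\infty$. Let $n_S$ be the number of atoms of $\hat\mu$ in $S$, let $g_S$ be a value of $g$ on $S$, and put
$$a_S=\psi_SK^3(s\log2)^{1-p}\,4^{-p}\sum_{R\in\mathcal R,\,R\subset S}|R|c_R^2 .$$
A box of $\mathcal R$ lies in at most $(1+o_s)s^{p-1}/(p-1)!$ of the boxes $S$. Hence
$${\sum}^*a_S\le(1+o_s)K\varepsilon^{-2}\int\psi f^2,\qquad{\sum}^*n_S=\#\hat\mu .\tag{13}$$

We claim that there are $r_S\ge0$ with $\sum^*r_S=o_sK$ such that, for $1/2\le t\le2$,
$$ta_S+n_S+r_S\ge\mathcal E\big((t\psi_Sg_S^2)^{1/3}\theta_s\big),\qquad\theta_s=2^s(s\log2)^{-(p-1)/3}.\tag{14}$$
If some coefficient in $S$ was truncated, then $a_S\ge cs^{1-p}4^s2^{-\sqrt s}$. The right side is $O(2^s)$, so (14) holds for large $s$.

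Otherwise, map $S$ onto $D$ and divide the masses of $\hat\mu$ by $g_S|S|$. This divides the squared discrepancy by $g_S^2|S|^3$. Then (14) is the definition of $\mathcal E$, provided $r_S$ accounts for two differences. The first is the replacement of $g$ by $g_S$, which changes $a_S$ by $o(1)$. The second is the contribution to (3) of shapes $j\ge i$ with $|j|=m+k$ and $k>\sqrt s$.

Each such $j$ refines a shape $j'\ge i$ with $|j'|=m$. Its sum of squared coefficients is at most $C/K$ plus twice the inner sum in (12) for $j'$. Summed over $j'\ge i$ and averaged over $i$, these inner sums give at most $Cs^{p-1}/K$. The total contribution to $\sum^*r_S$ is thus at most
$$CK\sum_{k>\sqrt s}(s+k)^{p-1}2^{-k}=o_sK .$$
This proves the claim. Taking $t=1$ and using (13), we obtain
$$\varepsilon^{-2}\int\psi f^2+\frac{\#\hat\mu}K\ge\int_{D_J}(\psi g^2)^{1/3}\,e\big((\psi g^2)^{1/3}\theta_s\big)\,dx-o_s .\tag{15}$$
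So (6) follows once $e(\theta)$ is shown to converge.

Let $e_*=\liminf e(\theta)$, and take a sequence of $\theta$ attaining it. Write $\theta^3=\psi_\theta K/\varepsilon^2$ with $K$ a power of two and $\psi_\theta\in[1,8]$. We may assume $\psi_\theta\to\psi_0$.

Cut $D$ into $q$ equal slabs. Their discrepancy functions are projections of $F_\mu$ on mutually orthogonal subspaces, so $\mathcal E(\theta)\ge q\,\mathcal E(\theta/q)$. Thus $\theta/q$ also attains $e_*$. Apply (15) and (5) to near-minimizers for $\theta/q$, with $g=1$ and $\psi=\psi_0/q^3$. Since $J$ is arbitrary, this gives
$$\limsup_{s\to\infty}e(\psi_0^{1/3}\theta_s/q)\le e_*\quad\text{for every integer }q\ge1 .$$
For $q_0\le q\le2q_0$ and large $s$, consecutive numbers of the form $\theta_s/q$ have ratio at most $1+1/q_0$. As $\mathcal E$ is non-decreasing, $\limsup e(\theta)\le(1+1/q_0)e_*$. Let $q_0\to\infty$. ∎

### Proof of lemma 5

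If a signed measure $\nu$ on a cube has distribution function $F$ and $\varphi$ is smooth, integration by parts shows that $\varphi\,d\nu$ has distribution function
$$\sum_u(-1)^{|u|}\int_{z_u\le x_u}(F\,\partial_u\varphi)(z_u,x_{u^c})\,dz_u .\tag{16}$$
If $\varphi$ has compact support inside the cube, $F$ may be replaced by its projection (3), which has the same mixed derivative there.

Cut $D$ into small congruent cubes, and enlarge each by $3\gamma$ on every side to a cube $B$. Choose smooth $\varphi_B\ge0$, compactly supported inside $B$, whose sum is at most one and equals one on $D'=[-2\gamma,1+2\gamma]^p$. Put $\psi_B=\sup_{B\cap D}\psi g^2$.

Let $\mu_B$ be an atomic measure on $B$, with projected discrepancy function $F_B$ relative to Lebesgue measure. By scaling and lemma 4 it can be chosen so that
$$\varepsilon^{-2}\psi_B\int_BF_B^2+\#\mu_B/K=e_p|B|\psi_B^{1/3}+o(1).\tag{17}$$
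Apply (16) with $\varphi=g\varphi_B$. By (7), $F_B$ is within an arbitrarily small multiple of $\varepsilon$ of a function of the type $f$. For such a function, the terms with $u\ne\emptyset$ are $O(2^{-m_0}\|f\|_\infty)=o(\varepsilon)$.

Hence $\sum_Bg\varphi_B\,(d\mu_B-dx)$ has distribution function $g\sum_B\varphi_BF_B+o(\varepsilon)$ in $L_2(D')$. Moreover $(\sum\varphi_BF_B)^2\le\sum\varphi_BF_B^2$. The measure $\sum_Bg\varphi_B\,d\mu_B$ therefore contributes at most the sum of (17), plus $o(1)$, to the quantity in the lemma. This is below $v+\eta/2$ if first the cubes and then $\gamma$ are small.

It remains to approximate $\rho_{\rm tr}$ minus the distribution function of $g\sum\varphi_B\,dx$. The full mixed derivative of this difference vanishes on $D'$. For $u\ne\{1,\dots,p\}$, its derivative $\partial_u$ on the face $x_{u^c}=-2\gamma$ is $\partial_u\rho_{\rm tr}+O(\gamma)>0$. On $D'$ it is thus the distribution function of a point mass together with smooth positive densities on faces of dimension less than $p$.

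Replace each density by a Roth set of $\lfloor Km^{-1/4}\rfloor$ points, weighted by that density. This uses $o(K)$ atoms. By (16) the error is $O(m^{(p-2)/2+1/4}/K)=o(\varepsilon)$. ∎

### Proof of lemma 6

Fix a small $\eta>0$. We describe the atoms digit by digit, and count the possible descriptions. Constants written $C$ are free of $\eta$.

*Preparation.* Let $\Omega_0\ge1/\omega$ be a large power of two, depending on $\eta$. Among the numbers $\Omega=\Omega_0^{6^l}$ with $0\le l\le C_0/\eta$, choose one such that at most $\eta K$ atoms have weight in $[\Omega^{-6}/K,\Omega^{-1}/K)$. Put $2^k=\Omega^3$.

Shift the dyadic grid by a vector $z_0\in[0,1)^p$. Boxes and digits refer to the shifted grid from now on. Let $B$ be the union of the cubes of side $2^{-J-2}$ that meet $D_J$. Sums over $j$ run through admissible shapes with $|j|=m-k$, and sums over $R$ through the boxes of that shape in $B$. Averaging over $z_0$ and using (11), we can choose $z_0$ so that
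$$\sum_j\sum_RK^2\nu(R)^2\le Ck^p2^{-k}Km^{p-1}.$$

Let $\tilde\mu$ be $\mu$ restricted to $B$, with weights rounded down to multiples of $4^{-k}/K$. The part $\pi$ lost by rounding has mass at most $C_04^{-k}$, and $\pi(R)\le C2^k/K+|\nu(R)|$. It follows that $\sum_R\pi(R)^2\le C2^{-k}/K+\sum_R\nu(R)^2$. With $V_j=K^2\sum_R\{\tilde\mu(R)-\int_Rg\}^2$ we get
$$\sum_jV_j\le Ck^p2^{-k}Km^{p-1}.\tag{18}$$
Write the weights of $\tilde\mu$ as $W_i/K$, and call atom $i$ *regular* if $\Omega^{-1}\le W_i\le\Omega$. By (12), at most $2\eta K$ atoms are not regular.

We first record $\Omega$, the indices of the cubes of $B$, and $z_0$ to within $K^{-2}$. Next comes the number of atoms of $\tilde\mu$ in each cube of side $2^{-\lfloor m/p\rfloor}$, which we use to label the atoms, and then the $W_i$. There are $e^{O(K)}$ possibilities so far.

We also record the first $m$ digits of the non-regular atoms. For all atoms we record the digits in positions up to $(1/p+\eta)m$, and those in positions between $(1-\eta)m$ and $m$. This gives a further factor $e^{C\eta Km}$.

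*The steps.* The other digits are recorded in order of their position $t$, one coordinate at a time. We describe the step for the first coordinate; the others are symmetric. Let $\mathcal W_t$ be the set of shapes $j$ with $j_1=t$ and $j_2,\dots,j_p<t$. It has at least $c_\eta m^{p-2}$ members. Let $\bar V_t$ be the average of $V_j$ over $\mathcal W_t$. By (18), if $\Omega_0$ is large,
$$\bar V_t\le\eta^2\Omega^{-2}K\tag{19}$$
for all but $\eta m$ values of $t$.

Say that two regular atoms *meet in $j$* if they share a box of shape $j-(1,0,\dots,0)$. The number of pairs meeting in $j$ is $O(K+V_j)$. Let $T_{ii'}$ be the proportion of $j\in\mathcal W_t$ in which $i$ and $i'$ meet. The matrix $T$ has unit diagonal and is determined by the record so far. Under (19) its entries sum to $O(K)$. Call distinct $i,i'$ *close* at step $t$ if $T_{ii'}>m^{-1/4}$.

A close pair meets in at least $c_\eta m^{p-9/4}$ members of $\mathcal W_t$. Let the pair have $d_2$ leading digits in common in the second coordinate, and put $s_0=\lfloor c_\eta m^{3/4}/2\rfloor$. Because $p\ge3$, at most $s_0m^{p-3}$ of these shapes have $d_2-j_2<s_0$. For each of the others, the pair also meets in $j+(-s,s,0,\dots,0)$ for $0\le s<s_0$. These shapes are all distinct, so the pair meets in at least $c'_\eta m^{p-3/2}$ shapes altogether.

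By (18) there are $O(Km^{p-1})$ meetings in all. Hence only $O(Km^{1/2})$ pairs are ever close. A pair that is close at step $t$ has the first $t-1$ digits of its first coordinate in common. So there is at most one $t$ at which it is close and its $t$th digits differ. Consequently, for all but $\eta m$ values of $t$,
$$\text{at most }Km^{-1/4}\text{ close pairs have different }t\text{th digits.}\tag{20}$$
We list in advance the steps where (19) or (20) fails, and record the digits at those steps outright. This costs another factor $e^{C\eta Km}$.

*Counting at a good step.* Consider two measures with the same record so far, both satisfying (19) and (20). Let $d$ and $d'$ be their vectors of $t$th digits for the regular atoms, and put $w_i=W_i(d_i-d_i')$.

Take a box of shape $j-(1,0,\dots,0)$ with $j\in\mathcal W_t$. The masses that the two measures give to its upper half differ by $K^{-1}\sum w_i$, summed over the atoms in the box. The two integrals of $g$ over that half differ by $O(K^{-2})$. So (19) gives $w^{\sf t}Tw\le5\eta^2\Omega^{-2}K$.

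If a close pair has equal digits in both measures, then $w_iw_{i'}\ge0$. By (20), the other close pairs contribute $o(K)$. Let $T_0$ be $T$ with the diagonal and the close pairs set to zero. Then
$$|w|^2+w^{\sf t}T_0w\le6\eta^2\Omega^{-2}K,\qquad{\rm tr}\,T_0^2\le m^{-1/4}O(K).\tag{21}$$

Let $-\vartheta_1,-\vartheta_2,\dots$ be the eigenvalues of $T_0$ below $-1/2$, with orthonormal eigenvectors $u_1,u_2,\dots$. The vector with components $\vartheta_l^{1/2}\sum_iu_{li}W_id_i$ lies in an ellipsoid with semi-axes $\Omega(C_0K\vartheta_l)^{1/2}$. By comparison of volumes, the ellipsoid can be cut into
$$\prod_l\big(C\vartheta_l^{1/2}\Omega^2/\eta\big)\le\exp\Big\{O\Big(\sum_l\vartheta_l^2\Big)\Big\}=e^{o(K)}$$
pieces of squared diameter at most $\eta^2\Omega^{-2}K$.

If $d$ and $d'$ fall in the same piece, (21) gives $|w|^2/2\le7\eta^2\Omega^{-2}K$. They then differ in at most $14\eta^2K$ places. There are therefore at most $e^{C\eta K}$ possibilities for $d$.

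With at most $pm$ steps, there are $e^{C\eta Km+O(K)}$ records. A record locates every atom contributing to the pattern to within $2/K$ in each coordinate. This leaves $e^{O(K)}$ choices for the pattern, weights included. As $\eta$ is arbitrary, the lemma follows. ∎

### Proof of lemma 7

Use the notation of the proof of lemma 4, with $\eta$ small and $J,s$ correspondingly large. By (5) and (7), eventually
$$\|F_\mu-f\|^2\le C\eta\varepsilon^2,\qquad\#\mu-\#\hat\mu\le4\eta K,\qquad\varepsilon^{-2}\int\psi f^2+\#\hat\mu/K\le v+3\eta .$$

*The squared error is evenly spread.* Put $v_S=e_p(\psi_Sg_S^2)^{1/3}2^s$. Inequality (14) gives $ta_S+n_S+r_S\ge(1-\eta)t^{1/3}v_S$. Let $x_S\ge0$ be the difference between the two sides at $t=1$. By (13), $\sum^*x_S\le C\eta K$. Taking $t=1\pm\sqrt\eta$ gives $|a_S-v_S/3|\le x_S/\sqrt\eta+C\sqrt\eta\,v_S$, and so
$${\sum}^*|a_S-v_S/3|\le C\sqrt\eta\,K .\tag{22}$$
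It follows that $\#\hat\mu/K=2v/3+O(\sqrt\eta)$. With (6), $\varepsilon^{-2}\int\psi f^2=v/3+O(\sqrt\eta)$. This proves the first assertion.

Let $f_j$ be the part of $f$ coming from shape $j$. Put
$$W=\varepsilon^{-2}\sum_jf_j^2,\qquad W_i=K^2(s\log2)^{1-p}\sum_{j\ge i}f_j^2 ,$$
and let $\bar W$ be the average of the $W_i$ over admissible $i$ with $|i|=m-s$. As in (13), $\bar W\le(1+\eta)W$. The mean of $W_i$ on $S$ is $a_S/(\psi_S2^s)$.

Averaging out one variable at a time splits the deviation of $W_i$ from these means into $p$ bounded terms. As a function of $x_l$, the $l$th term has mean zero on dyadic intervals of length $2^{-i_l}$ and is constant on those of length $2^{-i_l-2s}$. The $l$th terms for $i$ and $i'$ are thus orthogonal when $|i_l-i_l'|>2s$, and their average over $i$ tends to zero in $L_2$.

By (22), then, $\int|\bar W-\sigma^2|\le C\sqrt\eta$. Also $\int\psi W=\int\psi\sigma^2+O(\sqrt\eta)$. Together with $\bar W\le(1+\eta)W$, this gives
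$$\int|W-\sigma^2|\le C\sqrt\eta .\tag{23}$$

*Normality.* Put $Y_t=\sum_{j:j_1=t}f_j$. We use two results stated in Bilyk et al. (2008), for functions $\chi_j=\sum\pm h_R$, summed over all boxes of shape $j$ with arbitrary signs. The first is the Beck gain, their lemmas 5.2 and 5.9. For $p\ge3$ and $k,k'\le2m$,
$$\Big\|\sum_{|j|=k,\ |j'|=k',\ j\ne j',\ j_1=j_1'}\chi_j\chi_{j'}\Big\|\le Cm^{p-3/2}.$$
The second is the Littlewood–Paley inequality, their (3.9). Applied in each variable, it shows that a sum of $M$ such functions with distinct shapes has $L_4$-norm at most $CM^{1/2}$.

Each $Kf_j/2^s$ is the expectation of such a function with independent random signs. Both bounds therefore carry over, and
$$\Big\|\sum_tY_t^2-\varepsilon^2W\Big\|=o(\varepsilon^2),\qquad\sum_t\int Y_t^4=O(\varepsilon^4/m).\tag{24}$$

Replace $\sigma$ by a step function on the dyadic cubes of side $2^{-m_0}$. The $Y_t/(\varepsilon\sigma)$ are then martingale differences, for the filtration generated by $x_2,\dots,x_p$ and the successive binary digits of $x_1$. Let $\eta\to0$ slowly with $m$. By (23) and (24), their sum of squares tends to one in $L_1$, and their largest absolute value tends to zero in $L_2$. The martingale central limit theorem (McLeish, 1974, theorem 2.3) gives the normal limit for $f/(\varepsilon\sigma)$, and orthogonality gives the second moment. The same holds for $F_\mu$, since $\|F_\mu-f\|=o(\varepsilon)$. ∎
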